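\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathbb{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\rs}{\rho_{\mathtt{sft}}}
\newcommand{\rb}{\rho_{\mathtt{BL}}}
\newcommand{\ra}{\rho_{\mathtt{Alg}}}
\newcommand{\pb}{\pi_{\mathtt{BL}}}
\newcommand{\pa}{\pi_{\mathtt{Alg}}}
\newcommand{\Eb}{\E_{\mathtt{BL}}}
\newcommand{\Ea}{\E_{\mathtt{Alg}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\TQ}{\ensuremath{\mathtt{TQ}^{\star}}}
\newcommand{\Gap}{\textup{\texttt{Sub-Gap}}}
\newcommand{\Reg}{\textup{\texttt{Reg-Gap}}}

\title{\textbf{Transfer Decoding at Any Length: A Quadratic Suboptimality Gap and the Exact KL Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

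\begin{document}
\maketitle

\begin{abstract}
Transfer Q$^\star$ (\TQ) aligns a language model at inference time. It starts from a baseline fine-tuned at temperature $\beta$ and tilts each token by the baseline's action value at temperature $\alpha$. Chakraborty et al.\ bounded its suboptimality gap by $\beta K$ minus a nonnegative term, where $K$ is the KL divergence of an optimal policy from the reference model. They bounded its own divergence from the reference by $(1/\beta+T/\alpha)\rmax$ for responses of length $T$. We improve both statements under the same assumptions. With an explicit choice of $\alpha$, the gap is $O(\beta\min\{K,K^2\})$, and it is at most $(1+O(K))\beta K^2/(4e)$ as $K\to0$. No decoder that sees only the baseline's next-token probabilities and action values can improve this rate or this constant. For every $\alpha$ and $\beta$, we determine the worst-case divergence over all lengths exactly, and it is at most $(1/\alpha+1/\beta)\rmax$. We also determine exactly how far \TQ\ can be from the optimal KL-regularized policy. This distance is at most $(\rmax/\alpha)^4/128$ nats.
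\end{abstract}

\section{Introduction}

Alignment by decoding leaves the weights of a language model fixed and changes only how tokens are sampled. A common recipe multiplies each next-token probability by the exponential of an action value \cite{cd,vas}. In Transfer Q$^\star$, due to Chakraborty et al.\ \cite{tq}, both the probabilities and the values come from a baseline that has already been fine-tuned. Their main theorem bounds how much reward the decoder loses and how far it moves from the supervised fine-tuned (SFT) reference. Appendix~\ref{app:related} reviews related work.

\textbf{An unresolved issue.} That theorem gives little reason to decode at all. Its gap bound is linear in $K$, as is the bound for the baseline alone, and its divergence bound grows with every token. Later work showed that tilting by an unregularized action value can be worse than the optimal regularized policy in both reward and divergence \cite{qsharp}. This leaves a quantitative question:
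\begin{center}
\emph{In the worst case, how much does transfer decoding gain, and what does it cost?}
\end{center}

\textbf{Our approach} treats the baseline's values along a response as a martingale. \textbf{The first idea} is that a bad instance needs two kinds of suboptimal responses. Very poor ones lower the values of good prefixes, and slightly poor ones then attract the decoder. The two kinds must share one budget of SFT probability, which leads to a quadratic gap. \textbf{The second idea} is to maximize the divergence over all bounded martingales, a control problem that we solve with an explicit potential function.

The paper makes three \textbf{contributions}.
\begin{itemize}
\item \textbf{A quadratic suboptimality gap.} We reduce the gap from order $\beta K$ to order $\beta\min\{K,K^2\}$ and give the $\alpha$ that achieves this. A matching lower bound holds for a broad class of decoders.
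\item \textbf{The exact KL cost.} We find the smallest length-free bound on the divergence from the SFT model, for all values of the parameters.
\item \textbf{The exact loss in the regularized objective.} The loss exhibited in \cite{qsharp} does not accumulate over tokens, and we compute its supremum in closed form.
\end{itemize}

\section{Problem Formulation: Guarantees for Transfer Decoding}

\subsection{Token-level Model}

\textbf{Instances.} We fix a prompt and omit it from the notation. An \emph{instance} consists of a finite vocabulary, a length $T$, a distribution $\rs$ on responses $\by=(y_1,\dots,y_T)$, and a real reward $r(\by)$. Responses that end early are padded deterministically. All distributions are taken on the support of $\rs$. We write $V(\rho)=\E_\rho[r]$, and $\rho^*$ denotes a maximizer of $V$.

\textbf{Baseline and decoder.} For $\beta>0$, the baseline is the optimal KL-regularized policy
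\[
\rb(\by)\propto\rs(\by)\,e^{r(\by)/\beta},
\]
with next-token probabilities $\pb$. This relation can be inverted, so an instance may also be specified by $\rb$ and $r$. At the state $\bs_t=(y_1,\dots,y_t)$, the decoder of \cite{tq} with parameter $\alpha>0$ samples from
\begin{equation}\label{eq:alg}
\pa(z\mid\bs_t)\propto\pb(z\mid\bs_t)\,e^{\TQ(\bs_t,z)/\alpha},
\qquad \TQ(\bs_t,z)=\Eb[r\mid\bs_t,z].
\end{equation}
The law of its response is $\ra$. The symbols $\Eb$ and $\Ea$ denote expectations under $\rb$ and $\ra$. As in the proof in \cite{tq}, the expectation in \eqref{eq:alg} is exact. Remark~4 discusses sampling.

\subsection{Performance Measures and the Existing Guarantee}

Let $\Gap=V(\rho^*)-V(\ra)$, and let $K>0$ be any number with $\KL{\rho^*}{\rs}\le K$. Theorem~1 of \cite{tq} states that
\begin{equation}\label{eq:old}
\Gap\le\beta K-\alpha h_\alpha,
\qquad
\KL{\ra}{\rs}\le\Big(\frac1\beta+\frac T\alpha\Big)\rmax,
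\end{equation}
where the second bound assumes $0\le r\le\rmax$. The term $h_\alpha\ge0$ is a sum of expected token-level divergences between $\pa$ and $\pb$. By the chain rule it is at most
\[
h:=\KL{\ra}{\rb}.
\]

A third measure combines reward and divergence. Define $\gamma$ by $1/\gamma=1/\alpha+1/\beta$, and set
\[
\Reg=\max_\rho\big\{V(\rho)-\gamma\KL{\rho}{\rs}\big\}-\big\{V(\ra)-\gamma\KL{\ra}{\rs}\big\}.
\]
The maximizer is $\rho_\gamma\propto\rs e^{r/\gamma}$, and $\Reg=\gamma\KL{\ra}{\rho_\gamma}$. When $T=1$, the decoder samples from $\rho_\gamma$ exactly.

\section{Theoretical Results and Insights}\label{sec:theory}

\subsection{Upper Bounds}

The bounds use the following functions. Let $W$ be the Lambert function, so that $W(x)e^{W(x)}=x$. Put
\[
\psi(\xi)=\begin{cases}1,&\xi\le1,\\ e^{\xi-1}/\xi,&\xi>1,\end{cases}
\qquad\qquad
F(u)=u\exp\Big(\int_0^u\frac{e^x-1}{x}\,dx\Big).
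\]
For $a,b>0$, put
\begin{align}
\Gamma(a,b)&=\max_{0\le u\le a}\Big\{F(u)\int_u^a\frac{xe^x-e^x+1}{xF(x)}\,dx-b\,\frac{F(u)}{F(a)}+\log\Big(1+(e^b-1)\frac ua\Big)\Big\},\label{eq:Gamma}\\
\Phi(a)&=\max_{0\le x\le1}\big\{\log(1-x+xe^a)-ax\big\}=\frac a{e^a-1}-1-\log\frac a{e^a-1}.\label{eq:Phi}
\end{align}
The proofs of both theorems below are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{thm}\label{thm:main}
For every instance and all $\alpha,\beta>0$, the decoder \eqref{eq:alg} has the following properties.

\textup{(1)} Let $m=(e^K-1)/e$. Then
\begin{equation}\label{eq:gap}
\Gap\le\min\Big\{\beta W(m)-\alpha h,\ \ \gamma\,m\,\psi\big(\beta m/\alpha\big)\,e^{4m}\Big\}.
\end{equation}
In particular, the choice $\alpha=\beta m/2$ gives
\begin{equation}\label{eq:tuned}
\Gap\le\beta\min\Big\{W(m),\ \frac e4\,m^2e^{4m}\Big\}.
\end{equation}
The right side is $O(\beta\min\{K,K^2\})$, and it equals $(1+O(K))\,\beta K^2/(4e)$ as $K\to0$.

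\textup{(2)} Suppose that $0\le r\le\rmax$, and let $a=\rmax/\alpha$ and $b=\rmax/\beta$. Then
\begin{equation}\label{eq:kl}
\KL{\ra}{\rs}\le\Gamma(a,b)\le\min\big\{a+b,\ (a+b)^2/2\big\}.
\end{equation}

\textup{(3)} Under the assumption of \textup{(2)},
\begin{equation}\label{eq:reg}
\Reg\le\gamma\big(\Phi(a)-1+e^{-\Phi(a)}\big)\le\gamma\,a^4/128.
\end{equation}
\end{thm}

\textbf{Remark 1 (Decoding squares the error).} Since $W(m)\le\log(1+m)<K$, the bound \eqref{eq:gap} is always strictly smaller than the gap bound in \eqref{eq:old}. The quadratic rate cannot be obtained by tuning $\alpha$ in \eqref{eq:old}. Indeed, \eqref{eq:gap} implies $\alpha h_\alpha\le\beta W(m)$. So the earlier bound is never below $\beta(K-W(m))$, which is about $(1-1/e)\beta K$ for small $K$. At $K=0.1$ it exceeds $0.06\beta$ for every $\alpha$, whereas \eqref{eq:tuned} is below $0.0012\beta$.

\textbf{Remark 2 (Length has no cost).} None of the three bounds involves $T$. Statement (3) implies that a policy with no larger divergence than $\ra$ can earn at most $\gamma a^4/128$ more reward. For example, if $\alpha=\rmax$, then $\ra$ is within $0.0074$ nats of $\rho_\gamma$ at every length. The small $\alpha$ used in \eqref{eq:tuned} also keeps the divergence bounded, since \eqref{eq:dom} below gives $\ra\le e^{K+2}\rs$ pointwise.

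\textbf{Remark 3 (Other decoders).} Indirect transfer in \cite{tq} applies \eqref{eq:alg} to a reweighted baseline that equals our $\rb$, so the theorem covers it. The proofs of (2) and (3), and of their sharpness, also work for $\beta=\infty$, where $b=0$ and $\rb=\rs$. This case is controlled decoding \cite{cd,vas}.

\textbf{Remark 4 (Sampling).} When $0\le r\le\rmax$, the exponential Bernoulli race of Dughmi et al.\ \cite{race} samples \eqref{eq:alg} exactly. Propose $z\sim\pb(\cdot\mid\bs_t)$ and draw a Poisson$(a)$ number of baseline completions, with rewards $r_i$. Accept $z$ with probability $\prod_i(r_i/\rmax)$, and otherwise repeat. Given $z$, the acceptance probability is $e^{\TQ(\bs_t,z)/\alpha-a}$, so a token costs at most $ae^a$ rollouts in expectation. Theorem~\ref{thm:main} applies to this sampler. We make no claim about the top-$k$, single-rollout approximation used in the experiments of \cite{tq}.

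\subsection{Matching Lower Bounds}

Call a decoder \emph{local} if it accesses $\rs$ and $r$ only through the vectors $\pb(\cdot\mid\bs)$ and $\TQ(\bs,\cdot)$ at the prefixes $\bs$ of the text it has generated. It may be randomized, and it may know $\beta$, $K$ and $V(\rho^*)$. This class contains \TQ\ with any choice of $\alpha$, as well as greedy and threshold rules.

\begin{thm}\label{thm:lower}
The bounds of Theorem~\ref{thm:main} are optimal in the following sense.

\textup{(1)} Consider the instances with $\KL{\rho^*}{\rs}\le K$. For every local decoder, the supremum of its suboptimality gap is at least $\beta L(K)$, for a function $L$ that satisfies
\[
L(K)=(1+O(K))\frac{K^2}{4e}\quad(K\to0),
\qquad
L(K)\ge K-2\log K-2\quad(K\ge6),
\]
and $L(K)\ge c\min\{K,K^2\}$ with a universal $c>0$. For \TQ\ itself, the supremum is $(1+O(K))\,\gamma m\psi(\beta m/\alpha)$ as $K\to0$, uniformly for bounded $\beta m/\alpha$.

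\textup{(2)} For all $\alpha,\beta,\rmax>0$, the supremum of $\KL{\ra}{\rs}$ over instances with $0\le r\le\rmax$ equals $\Gamma(a,b)$.

\textup{(3)} Over the same instances, the supremum of $\Reg$ equals $\gamma(\Phi(a)-1+e^{-\Phi(a)})$.
\end{thm}

\textbf{Remark 5 (Choosing $\alpha$).} Let $K\to0$ with $\xi=\beta m/\alpha$ fixed. The worst-case gap of \TQ\ is then asymptotic to $\beta m^2\psi(\xi)/\xi$. This expression decreases until $\xi=2$ and increases afterwards. So a tilt can be too strong even when reward is the only concern, and the best value is $\alpha\sim\beta K/(2e)$.

\section{Conclusions}

With a suitable temperature, transfer decoding attains the minimax gap $\Theta(\beta\min\{K,K^2\})$ among local decoders. Its leading constant is optimal both as $K\to0$ and as $K\to\infty$. Its worst-case divergence and regularized gap are given by exact formulas that do not involve the response length. The tuning requires an upper bound on $K$, and the exact worst-case gap at intermediate $K$ remains open.

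\appendix

\section{Related Work in Detail}\label{app:related}

\paragraph{Value-guided decoding.} Mudgal et al.\ \cite{cd} and Han et al.\ \cite{vas} tilt the reference model by its own action values. Chakraborty et al.\ \cite{tq} replace the reference with an aligned baseline and prove \eqref{eq:old}, the result closest to ours. Zhou et al.\ \cite[Section~4.1]{qsharp} give an example in which the unregularized tilt, at small temperature, has lower reward and higher divergence than the optimal regularized policy. Statement (3) of our theorems gives the largest possible loss in the regularized objective at every temperature. Wang et al.\ \cite[Proposition~1]{shape} bound the divergence of reward-shaped decoders under a cap on the response length. Zhu and Lu \cite{zhu} study how errors in approximate values accumulate over the horizon, which is a separate effect from the one studied here. Einbinder et al.\ \cite{vfd} and Davidov et al.\ \cite{qfd} use martingales built from the values to bound, independently of length, how often a threshold decoder alters a successful response.

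\paragraph{Policy improvement.} The rule \eqref{eq:alg} is one step of natural policy gradient from $\pb$. Lemma~\ref{lem:ratio} below is a pathwise form of the performance difference lemma \cite{kl02}, as used in \cite[Lemma~5.2]{npg}. That standard argument already gives the rough length-free estimate $h\le\rmax/\alpha$, which we do not claim as new. Our contributions are the quadratic gap, its lower bound, and the two exact suprema.

\paragraph{Techniques.} The Lambert-function estimate for the baseline is the calculation that gives optimal revenue in logit pricing \cite{logit}. Proving a sharp martingale inequality through a special function is Burkholder's method \cite{osek}. The telescoping step in Appendix~\ref{app:reg} follows the pattern of the energy inequalities for increasing processes \cite{garsia}.

\section{Analysis Details for Theorem~\ref{thm:main}}\label{app:upper}

Let $V_t=\Eb[r\mid\bs_t]$. This is a martingale under $\rb$, with $V_0=V(\rb)$, $V_T=r$ and $V_{t+1}=\TQ(\bs_t,y_{t+1})$. Define
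\[
c_t=\Eb\big[e^{(V_{t+1}-V_t)/\alpha}\mid\bs_t\big],
\qquad
A_t=\sum_{j=t}^{T-1}\log c_j .
\]
Jensen's inequality gives $c_t\ge1$, so $A_t\ge0$.

\begin{lem}\label{lem:ratio}
For every response $\by$ with prefix $\bs_t$,
\[
\ra(\by\mid\bs_t)=\rb(\by\mid\bs_t)\,e^{(r(\by)-V_t)/\alpha-A_t}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:alg}, $\pa(y_{j+1}\mid\bs_j)=\pb(y_{j+1}\mid\bs_j)\,e^{(V_{j+1}-V_j)/\alpha}/c_j$. Multiply over $j=t,\dots,T-1$.
\end{proof}

\subsection{Proof for the Suboptimality Gap}

Dividing $r$, $\alpha$ and $\beta$ by $\beta$ changes none of the policies, so we assume $\beta=1$. Put $\lambda=1/\alpha$ and $n=1+\lambda=1/\gamma$. Let $\Delta(\by)=V(\rho^*)-r(\by)\ge0$ be the \emph{regret} of a response, and let $w=\Eb\Delta$. Then $\Gap=\Ea\Delta$.

Let $p=\rs(\Delta=0)$. Since $\rho^*$ is supported on $\{\Delta=0\}$, the data processing inequality gives $\log(1/p)\le K$. Let $\nu$ be the restriction of $\rs/(p\,e\,m)$ to $\{\Delta>0\}$. Its total mass is $(1/p-1)/(e^K-1)\le1$. Since $\E_{\rs}e^{-\Delta}\ge p$, the definition of $\rb$ and Lemma~\ref{lem:ratio} give
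\begin{equation}\label{eq:dom}
\rb\le e^{-\Delta}\rs/p,
\qquad
\ra\le e^{\lambda(w-\Delta)}\rb\le e^{\lambda w}e^{-n\Delta}\rs/p .
\end{equation}

\textbf{The first bound in \eqref{eq:gap}.} The definition of $w$ says that $\E_{\rs}[(\Delta-w)e^{-\Delta}]=0$. Separating the event $\{\Delta=0\}$ and using $xe^{-x}\le1/e$, we get
\[
w=em\int(\Delta-w)e^{-\Delta}\,d\nu\le me^{-w}.
\]
Hence $w\le W(m)$. Lemma~\ref{lem:ratio} also gives $h=\lambda(w-\Ea\Delta)-\Ea A_0$. Therefore
\[
\Gap\le w-\alpha h\le W(m)-\alpha h.
\]

\textbf{The second bound in \eqref{eq:gap}.} Let $f(x)=xe^{1-x}$, which lies in $[0,1]$ for $x\ge0$. Put
\[
X=\int f(\Delta)\,d\nu,\qquad Y=\int f(n\Delta)\,d\nu,\qquad \xi=\lambda m,\qquad \xi_+=\max\{1,\xi\}.
\]
Multiplying the inequalities \eqref{eq:dom} by $\Delta$ and summing gives $w\le mX$ and $\Gap\le e^{\lambda w}\gamma mY$. Since $\xi_+Y\le e^{\xi_+Y-1}$,
\begin{equation}\label{eq:XY}
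\Gap\le\frac{\gamma m}{\xi_+}\exp\big(\xi X+\xi_+Y-1\big).
\end{equation}
For large $n$, the two integrands cannot both be large, because
\[
f(\Delta)f(n\Delta)=e^2n\Delta^2e^{-(n+1)\Delta}\le\frac{4n}{(n+1)^2}\le\frac4\lambda .
\]
Expanding $(\xi_+-\xi f(\Delta))(1-f(n\Delta))\ge0$ now gives
\[
\xi f(\Delta)+\xi_+f(n\Delta)\le\xi_++\xi f(\Delta)f(n\Delta)\le\xi_++4m .
\]
As $\nu$ has mass at most one, $\xi X+\xi_+Y\le\xi_++4m$. Substituting into \eqref{eq:XY} proves $\Gap\le\gamma m\psi(\xi)e^{4m}$.

\textbf{The tuned bound.} For $\alpha=m/2$ we have $\xi=2$, $\psi(\xi)=e/2$ and $\gamma\le m/2$, which gives \eqref{eq:tuned}. The stated rates follow from $W(m)\le K$ and from $m=K/e+O(K^2)$ for $K\le1$. \qed

\subsection{Proof for the KL Divergence}

\textbf{The potential.} The function $F$ satisfies $uF'(u)=e^uF(u)$ and $F(u)\ge ue^u$. Its derivative is
\[
F'(u)=\exp\Big(u+\int_0^u\frac{e^x-1}x\,dx\Big),
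\]
which is increasing and log-convex. Let $g(x)=1-(1+x)e^{-x}$, so that $0\le g(x)\le\min\{1,x^2/2\}$ for $x\ge0$. Define
\[
B(u)=F(u)\int_u^\infty g(x)\frac{F'(x)}{F(x)^2}\,dx,
\qquad U(u)=u-B(u).
\]
The integrand is integrable on $(0,\infty)$, so $B$ is continuous on $[0,\infty)$ with $B(0)=0$. Also $0\le B\le1$, because $\int_u^\infty F'/F^2=1/F(u)$. Differentiation gives
\begin{equation}\label{eq:ode}
uB'(u)-e^uB(u)=-(e^u-1-u),
\qquad
uU'(u)=e^u(1-B(u))-1 .
\end{equation}
It follows that $(U/F)'(u)=-(ue^u-e^u+1)/(uF(u))\le0$. Since $U/F\to0$ at infinity, $U\ge0$. For $0\le u\le a$, set
\begin{equation}\label{eq:J}
J(u):=U(u)-\frac{U(a)+b}{F(a)}F(u)
=F(u)\int_u^a\frac{xe^x-e^x+1}{xF(x)}\,dx-b\frac{F(u)}{F(a)} .
\end{equation}
The integral is nonnegative, and $F(u)/F(a)\le u/a$ by convexity. Thus
\begin{equation}\label{eq:Jlow}
J(u)\ge-bu/a .
\end{equation}

\begin{lem}\label{lem:B}
For $v>0$, we have $B(v)\ge B_0(v):=(e^v-1)\exp\big(-ve^v/(e^v-1)\big)$.
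\end{lem}

\begin{proof}
Write $k=e^v-1$ and $\tau=v/k\in(0,1)$. Then $e^vB_0=ke^{-\tau}$ and $(\log B_0)'=ve^v/k^2$. Using $(1+\tau)e^{-\tau}\le1$ and \eqref{eq:ode},
\[
vB_0'-e^vB_0=-ke^{-\tau}(1-\tau^2)\ge-k(1-\tau)=vB'-e^vB .
\]
So $(B-B_0)/F$ is nonincreasing. It tends to zero at infinity, because $B$ and $B_0$ are bounded. Hence it is nonnegative.
\end{proof}

\begin{lem}\label{lem:bellman}
For all $u>0$ and $v\ge0$,
\begin{align}
e^{u-v}\big(F(v)-F(u)\big)&\ge F'(u)(v-u),\label{eq:I}\\
e^{u-v}\big(U(v)-U(u)+u-v-1\big)+1&\le U'(u)(v-u).\label{eq:II}
\end{align}
\end{lem}

\begin{proof}
\emph{Proof of \eqref{eq:I}.} For $d\ge-u$, put
\[
\chi(d)=\log\int_0^1F'(u+\tau d)\,d\tau-\log F'(u)-d .
\]
An average of log-convex functions is log-convex, so $\chi$ is convex. Clearly $\chi(0)=0$, and $\chi(-u)=0$ because $F(u)/u=e^{-u}F'(u)$. Hence $\chi\le0$ on $[-u,0]$ and $\chi\ge0$ on $[0,\infty)$. With $d=v-u$,
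\[
e^{-d}\big(F(v)-F(u)\big)=F'(u)\,d\,e^{\chi(d)}\ge F'(u)\,d .
\]

\emph{Proof of \eqref{eq:II}.} For $v=0$ it is an equality, by \eqref{eq:ode}. Fix $v>0$ and regard $u$ as the variable. Set
\[
k=e^v-1,\qquad P=ve^v,\qquad \sigma=B(v),\qquad \ell(u)=P-ku,\qquad u^*=P/k>v .
\]
Subtract the left side of \eqref{eq:II} from the right side, substitute \eqref{eq:ode}, and multiply by $ue^{v-u}$. The result is
\[
N(u)=\ell(u)\big(1-B(u)\big)+\sigma u-Pe^{-u}.
\]
We must show that $N\ge0$. Note that $\ell(v)=v$, so $N(v)=0$. By \eqref{eq:ode},
\[
uN'-e^uN=-ku(1-B)-(1+u)\ell+\sigma u(1-e^u)+P(1+ue^{-u}).
\]
Multiply by $\ell$ and add $kuN$. The terms containing $B(u)$ cancel, and $P=\ell+ku$ gives
\[
\ell\,(uN'-e^uN)+kuN=u\,(Pe^{-u}-\ell)\,(\ell-k+\sigma e^u).
\]
Consequently, for $u\ne u^*$,
\begin{equation}\label{eq:factor}
\Big(\frac N{\ell F}\Big)'=\frac{(Pe^{-u}-\ell)\,(\ell-k+\sigma e^u)}{\ell^2F}.
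\end{equation}
The first factor in the numerator is strictly convex and vanishes at $0$ and $v$, so it has the sign of $u-v$. For the second factor, Lemma~\ref{lem:B} says that $\sigma\ge ke^{-u^*}$. Hence
\[
\ell-k+\sigma e^u\ge k\big(e^{u-u^*}-1-(u-u^*)\big)\ge0 .
\]

On $(0,u^*)$ we have $\ell>0$. By \eqref{eq:factor}, $N/(\ell F)$ attains its minimum on this interval at $v$, where it is zero. So $N\ge0$ there.

On $(u^*,\infty)$ we have $\ell<0$, and $N/(\ell F)$ is nondecreasing. It tends to zero at infinity, since $N/\ell$ stays bounded. So $N/(\ell F)\le0$, and again $N\ge0$. Continuity covers $u=u^*$.
\end{proof}

\textbf{One decoding step.} Let $u_t=(\rmax-V_t)/\alpha$, a martingale under $\rb$ with values in $[0,a]$. Write $\kappa_t=\KL{\pa(\cdot\mid\bs_t)}{\pb(\cdot\mid\bs_t)}$. We claim that
\begin{equation}\label{eq:step}
\kappa_t+\Ea[J(u_{t+1})\mid\bs_t]\le J(u_t).
\end{equation}
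If $u_t=0$, then $u_{t+1}=0$ and $\kappa_t=0$, so the claim holds. Suppose that $u_t>0$. The function $J$ is $U$ minus a nonnegative multiple of $F$. So by Lemma~\ref{lem:bellman}, inequality \eqref{eq:II} holds with $J$ in place of $U$.

Apply it at $(u,v)=(u_t,u_{t+1})$ and average over $y_{t+1}\sim\pb(\cdot\mid\bs_t)$. The right side averages to zero. Since $\pb\,e^{u_t-u_{t+1}}=c_t\pa$, we obtain
\[
\Ea\big[J(u_{t+1})-J(u_t)+u_t-u_{t+1}\mid\bs_t\big]\le1-1/c_t\le\log c_t .
\]
This is \eqref{eq:step}, because $\kappa_t=\Ea[u_t-u_{t+1}\mid\bs_t]-\log c_t$.

\textbf{Summing over the response.} The chain rule, \eqref{eq:step} and \eqref{eq:Jlow} give
\[
h-\frac ba\,\Ea u_T\le h+\Ea J(u_T)\le J(u_0).
\]
Since $\rs\propto\rb\,e^{bu_T/a}$,
\begin{equation}\label{eq:split}
\KL{\ra}{\rs}=h-\frac ba\,\Ea u_T+\log\Eb e^{bu_T/a}.
\end{equation}
By convexity, $\Eb e^{bu_T/a}\le1+(e^b-1)u_0/a$. Comparing \eqref{eq:J} with \eqref{eq:Gamma} gives $\KL{\ra}{\rs}\le\Gamma(a,b)$. The elementary estimate for $\Gamma$ in \eqref{eq:kl} is proved at the end of Appendix~\ref{app:klsharp}. \qed

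\subsection{Proof for the Regularized Gap}\label{app:reg}

Let $C=e^{\Phi(a)}$. Apply Lemma~\ref{lem:ratio}, then convexity of the exponential, then \eqref{eq:Phi}. With $x=V_t/\rmax$, this gives
\begin{equation}\label{eq:cond}
\Ea[e^{A_t}\mid\bs_t]=\Eb\big[e^{(r-V_t)/\alpha}\mid\bs_t\big]\le(1-x+xe^a)e^{-ax}\le C .
\end{equation}
Put $Z=\Ea e^{A_0}$. Since $\rho_\gamma\propto\rb e^{r/\alpha}$, Lemma~\ref{lem:ratio} shows that $\rho_\gamma=\ra e^{A_0}/Z$. Hence
\begin{equation}\label{eq:regid}
\Reg/\gamma=\log Z-\Ea A_0 .
\end{equation}
Along every response,
\[
e^{A_0}-1=\sum_{t=0}^{T-1}\big(e^{A_t}-e^{A_{t+1}}\big)\le\sum_{t=0}^{T-1}e^{A_t}\log c_t .
\]
The factor $\log c_t$ is nonnegative and is determined by $\bs_t$. Taking expectations and using \eqref{eq:cond} gives $Z-1\le C\,\Ea A_0$. Therefore
\[
\Reg/\gamma\le\log Z-\frac{Z-1}C\le\log C-1+\frac1C,
\]
since the middle expression is largest at $Z=C$. Finally, $\Phi-1+e^{-\Phi}\le\Phi^2/2$, and $\Phi(a)\le a^2/8$ by Hoeffding's lemma for a Bernoulli variable. \qed

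\section{Analysis Details for Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Lower Bound for the Suboptimality Gap}

Again take $\beta=1$. In both examples, $\rho^*$ is $\rs$ conditioned on $\{\Delta=0\}$, so that $\KL{\rho^*}{\rs}=\log(1/p)$.

\textbf{All local decoders.} Fix $0<d<W(m)$, which means $de^{d+1}<e^K-1$. Define $\theta=\theta(d)\in(0,1)$ by
\begin{equation}\label{eq:theta}
1+de^{d+1}+\frac\theta{1-\theta}(1+d)e^d=e^K,
\end{equation}
and put $L(K)=\sup_d d\,\theta(d)$.

Take $T=2$ and a vocabulary of $M\ge2$ tokens. Let the first baseline token be uniform, and choose a set $S$ of $\lfloor\theta M\rfloor$ tokens. After a first token in $S$, the regret is $d$ regardless of the second token. After any other first token, the regret is $0$ with baseline probability $1/(1+d)$ and is $d+1$ otherwise. The reward is $d+1-\Delta$.

The quantity $1/p=\Eb e^\Delta/\rb(\Delta=0)$ equals the left side of \eqref{eq:theta} with $|S|/M$ in place of $\theta$. So $\KL{\rho^*}{\rs}\le K$.

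All first tokens have the same baseline probability and the same expected regret $d$. The law of a local decoder's first token therefore does not depend on $S$. Let $S$ consist of the tokens that are most likely under this law. The decoder's gap is then at least $d\lfloor\theta M\rfloor/M$. Letting $M\to\infty$ and optimizing over $d$ gives the lower bound $L(K)$.

For $K\to0$, take $d=m/2$. Then $\theta=em/2+O(m^2)$, so $L(K)\ge em^2/4+O(m^3)$. The reverse inequality follows from \eqref{eq:tuned}, since \TQ\ is local. Thus $L(K)=(1+O(K))K^2/(4e)$.

For $K\ge6$, take $d=K-2\log K\in(0,K-1)$. Then
\[
e^K-1-de^{d+1}\ge e^K\big(1-e^{-K}-e/K\big)\ge e^K/2,
\]
so $d$ is admissible and $1-\theta\le2(1+d)e^{d-K}\le2/K$. Hence $L(K)\ge d-2$.

Finally, $L$ is positive and nondecreasing. Together with the two estimates above, this gives $L(K)\ge c\min\{K,K^2\}$.

\textbf{The dependence on $\alpha$.} Let $\xi=\lambda m$, $\eta=1/\xi_+$ and $m'=(1-\eta)m$. Take three responses with regrets $\gamma$, $0$ and $1$, and with SFT probabilities proportional to $e\eta m$, $1$ and $em'$. The third is omitted if $m'=0$. Then $1/p=1+em=e^K$. The first response has its own first token, and the other two share theirs.

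The baseline weights are $e^{1-\gamma}\eta m$, $1$ and $m'$, so the shared token has expected regret $m'/(1+m')$. We have $\gamma(1+\lambda)=1$ and $\lambda m'=\xi_+-1$. The odds that \TQ\ selects the first response are therefore
\[
\omega=\frac{\eta m}{1+m'}\exp\Big(\frac{\xi_+-1}{1+m'}\Big)=(1+O(m))\,m\psi(\xi),
\]
uniformly for bounded $\xi$. So $\Gap\ge\gamma\omega/(1+\omega)=(1+O(K))\gamma m\psi(\xi)$, which matches \eqref{eq:gap}. \qed

\subsection{Lower Bound for the KL Divergence}\label{app:klsharp}

Fix $u\in(0,a)$, and let $\delta=(a-u)/T$ and $x_j=u+j\delta$. There are two tokens, \texttt{go} and \texttt{stop}. The token \texttt{stop} ends the response with reward $\rmax$, and the response made of $T$ copies of \texttt{go} has reward $0$. After $j$ copies of \texttt{go}, the baseline emits \texttt{go} with probability $x_j/x_{j+1}$. At that state, $u_j=a\prod_{i=j}^{T-1}(x_i/x_{i+1})=x_j$.

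The baseline stops there with probability $\delta/x_{j+1}$, and the decoder stops with probability
\[
\frac{\delta e^{x_{j+1}}}{x_j+\delta e^{x_{j+1}}}=\delta\,\frac{e^{x_j}}{x_j}+O(\delta^2)=\delta\,\frac{F'(x_j)}{F(x_j)}+O(\delta^2).
\]
The error terms are uniform in $j$, because $u\le x_j\le a$. So the decoder reaches this state with probability $F(u)/F(x_j)+O(\delta)$. The divergence between the two Bernoulli laws at the state is
\[
\kappa_j=\delta\,\frac{x_je^{x_j}-e^{x_j}+1}{x_j}+O(\delta^2).
\]
As $T\to\infty$, we obtain
\[
h\to F(u)\int_u^a\frac{xe^x-e^x+1}{xF(x)}\,dx,
\qquad
\frac{\Ea u_T}a\to\frac{F(u)}{F(a)} .
\]
Also $\Eb e^{bu_T/a}=1+(e^b-1)u/a$, since $u_T\in\{0,a\}$. By \eqref{eq:split}, $\KL{\ra}{\rs}$ converges to the expression maximized in \eqref{eq:Gamma}. That expression is continuous on $[0,a]$, so the supremum over instances is $\Gamma(a,b)$. \qed

\textbf{The elementary estimate for $\Gamma$.} In any instance, $V_0\ge V(\rs)$ and $\log\E_{\rs}e^{r/\beta}\ge V(\rs)/\beta$. Lemma~\ref{lem:ratio} then gives $\log(\ra/\rs)\le(r-V(\rs))/\gamma$. Write $D=\KL{\ra}{\rs}$. Taking expectations and applying Pinsker's inequality,
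\[
D\le(a+b)\,\mathrm{TV}(\ra,\rs)\le(a+b)\min\big\{1,\sqrt{D/2}\big\}.
\]
Thus $D\le\min\{a+b,(a+b)^2/2\}$. Taking the supremum over instances proves the second inequality in \eqref{eq:kl}. \qed

\subsection{Lower Bound for the Regularized Gap}

Let $x$ attain the maximum in \eqref{eq:Phi}, let $C=e^{\Phi(a)}$, and fix $\delta\in(0,1)$. There are three tokens. The tokens \texttt{win} and \texttt{lose} end the response with rewards $\rmax$ and $0$, and \texttt{wait} continues it. The baseline emits them with probabilities $\delta x$, $\delta(1-x)$ and $1-\delta$, except that $\delta$ is replaced by $1$ at the last position.

Every unfinished state has value $x\rmax$, so $Z=(1-x+xe^a)e^{-ax}=C$. At an unfinished state before the last position, $c_t$ equals $\bar c:=1+\delta(C-1)$, and the decoder finishes with probability $\delta C/\bar c$. At an unfinished state in the last position, $c_t=C$. At finished states, $c_t=1$. Hence
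\[
\Ea A_0\le\frac{\bar c\log\bar c}{\delta C}+\Big(\frac{1-\delta}{\bar c}\Big)^{T-1}\log C .
\]
Let $T\to\infty$ and then $\delta\to0$. The right side tends to $1-1/C$. By \eqref{eq:regid}, the supremum of $\Reg/\gamma$ is at least $\log C-1+1/C$, which matches \eqref{eq:reg}. \qed

\end{document}
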